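# ZICA: When and How Can Sources Be Separated If the Environment Is Hidden?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) is identifiable when the sources are independent given an observed, sufficiently variable environment. Often the environment is hidden and varies continuously, and only a proxy is recorded, such as a noisy label or a time segment. The sources are then dependent given the proxy, and the standard theory does not apply. We determine when they can still be recovered in the exponential-family model behind time-contrastive learning and identifiable VAEs. We first show that a source whose base density and sufficient statistics are analytic on some interval is never identifiable, however good the proxy. We then give a minimax criterion in which an adversary splits the data using the proxy. For analytic sufficient statistics, the sources are identifiable if and only if every base density is nowhere analytic and the splits detect every latent direction. The environment need not be finite, Markovian or recoverable. For arbitrary smooth statistics, and for latent Markov networks, we prove identifiability for almost every base density.

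## 1 Introduction

Nonlinear ICA aims to recover latent sources from an unknown nonlinear mixture. Independence alone does not suffice [2]. A successful line of work therefore assumes that the sources are independent within each environment, and that their distributions change between environments [3, 4, 5].

These results require the environment to be observed. If a class label is noisy, or the distribution drifts inside a time segment, each observed group pools many environments. Its log-density is then no longer a sum over sources, which is the identity on which the proofs rest. Hälvä and Hyvärinen [6] single out this requirement as a crucial limitation, and note that change points may not exist at all. They remove it when the environment is a finite Markov chain. Kivva et al. [7] remove it for finite Gaussian mixtures under piecewise affine mixing. To our knowledge, the case of a general hidden environment and a general mixing function has remained open.

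Lin et al. [1] met a similar obstacle in invariant learning. Their method, ZIN, does not try to reconstruct the true environments. An adversary partitions the data using auxiliary information only. The correct representation passes the test on every such partition, and each incorrect one fails on some partition.

We carry this idea to source separation. Independence is destroyed by pooling, so we need a different property to test. The one we use is that the density in every cell is an *analytic function of finitely many one-variable functions*. Our contributions are as follows.

- Section 4 shows that an analytic source can always be entangled with another source, at the cost of a richer hidden environment.
- Section 5 shows that, for analytic sufficient statistics, the only other obstruction is an uninformative proxy. This gives a necessary and sufficient condition for identifiability, with no genericity assumption.
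- Appendix A treats arbitrary smooth statistics and dependent sources, for almost every base density.

## 2 Related Work

Time-contrastive learning [3] and the identifiable VAE [5] use conditionally factorial exponential families, and [4] allows general conditionally independent sources. Causal representation learning extends the approach to dependent sources [10, 11]. All of these condition on an observed variable.

The closest results with a hidden environment have finitely many states. The model of [6] has a known number of states and a full-rank transition matrix. Song et al. [8] study Markov switching dynamics, and [7] needs no auxiliary variable but restricts the mixing function and the prior. These proofs work by identifying the mixture components. Ours does not, which is why it allows a continuum of environments. Structured nonlinear ICA [9] allows rich hidden dynamics, but its sources are independent as processes. Here one hidden environment may drive all of them.

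Irregularity of a density has been used for identification before. Barin-Pacela et al. [12] use discontinuities to recover quantized factors. Manring and Huang [13] use Laplace-like kinks when the mixing function is analytic. Our densities are infinitely differentiable, and our mixing function need not be analytic. The analyticity we exploit comes from averaging over environments. Non-analyticity of the base density then plays the role that non-Gaussianity plays in linear ICA [14].

## 3 Preliminaries

Throughout, *smooth* means $C^\infty$ and *analytic* means real-analytic. Let $S\in\mathbb R^n$, $n\ge2$, be the sources and $E$ a hidden environment. We observe $X$ and an auxiliary variable $Z$, generated by

$$
X=g(S),\qquad Z\perp S\mid E,\qquad S\mid E\sim p_{\lambda(E)},\qquad p_\lambda(s)=b(s)\,e^{\langle\lambda,T(s)\rangle-A(\lambda)}. \tag{1}
$$

Here $g$ is an injective Borel map into a Euclidean space, and $A$ is the log-normalizer. The family is *factorial*:

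$$b(s)=\prod_i b_i(s_i),\qquad T(s)=(T_1(s_1),\dots,T_n(s_n))\in\mathbb R^m,$$

with smooth base densities $b_i>0$ and smooth vector-valued statistics $T_i$. When $Z=E$, this is the noiseless model of [3, 5].

For a measurable set $B$ of values of $Z$, define

$$F_B(\tau)=\mathbb E\big[\mathbf 1\{Z\in B\}\,e^{\langle\lambda(E),\tau\rangle-A(\lambda(E))}\big],$$

and write $F$ when $B$ is the whole space.

**Assumption 1.** $F$ is finite on an open set containing $T(\mathbb R^n)$.

This holds, for example, whenever $\lambda(E)$ is bounded. A Laplace transform is analytic in the interior of its domain, so each $F_B$ is analytic on that open set. The joint density of $S$ and the event $\{Z\in B\}$ is $b(s)F_B(T(s))$. Hence

$$y_B(s):=P(Z\in B\mid S=s)=F_B(T(s))/F(T(s)). \tag{2}$$

An encoder $\Phi$ is *admissible* if $h=\Phi\circ g$ restricts to a $C^1$ diffeomorphism $U\to U'$ between open subsets of $\mathbb R^n$ of full measure. This allows piecewise smooth flows. It is *global* if $U=U'=\mathbb R^n$. We write $t=h(s)$ and $J(t)=\partial s/\partial t$.

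The encoder *recovers source $i$* if row $i$ of $J$ has exactly one nonzero entry at every point of $U'$. The position of that entry is constant on each connected component of $U'$. For a global encoder, $S_i$ is therefore an invertible function of one coordinate of $\Phi(X)$.

An *alternative model* is an admissible encoder for which $(\Phi(X),Z)$ is distributed as the sources and auxiliary variable of another instance of (1) satisfying Assumption 1. That instance has its own hidden environment, base density and statistics, of any finite dimension. With mixing function $g\circ h^{-1}$, it generates the same law of $(X,Z)$. A source is *identifiable* if every alternative model recovers it.

The main text makes one further assumption, on the true model only. It covers polynomial statistics, such as the usual $(s_i,s_i^2)$.

**Assumption 2.** The true statistics $T_i$ are analytic.

## 4 Impossibility Result

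Without auxiliary information, the conditional-quantile construction of [2] rules out identification. One might hope that a sufficiently accurate proxy always restores it. The following example shows otherwise.

**Example.** Let $Z=E$ take finitely many values, and let $R$ be any invertible matrix. Consider two generating processes.

- Given $E=e$, draw $S\sim\mathcal N(m_e,\Sigma_e)$ with $\Sigma_e$ diagonal, and set $X=g(S)$.
- Fix $c>0$ with $R\Sigma_eR^\top\succ cI$ for all $e$. Given $E=e$, draw $M\sim\mathcal N(Rm_e,R\Sigma_eR^\top-cI)$. Then draw $\hat S\sim\mathcal N(M,cI)$ and set $X=g(R^{-1}\hat S)$.

The second process is an instance of (1) with environment $(E,M)$. Both satisfy Assumption 1 and give the same law of $(X,Z)$. The usual guarantees for Gaussian sources thus depend on knowing that no such hidden variation is present.

The example uses the stability of Gaussians under convolution. The phenomenon itself only requires analyticity.

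**Theorem 1.** *Under Assumptions 1 and 2, suppose that $b_i$ is analytic on some open interval. Then, whatever $Z$ is, there is an alternative model with a global encoder that does not recover source $i$.*

The proof, in Appendix B.1, shears source $i$ slightly along another source. It then uses the Poisson integral formula to write the resulting dependence as a positive mixture of factorial densities.

## 5 ZICA: Separating Sources with Auxiliary Information

### 5.1 Method

A *candidate* consists of an admissible encoder $\Phi$, a smooth factorial family $\hat p_\lambda$ with base $\hat b$ and statistics $\hat T$, and a distribution $\mu$ of natural parameters satisfying Assumption 1. Its pooled density is $\hat q=\int\hat p_\lambda\,\mu(d\lambda)$.

A measurable function $w(\lambda)\in[0,1]$ softly assigns the candidate's environments to one of two cells. It induces a classifier of cells,

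$$\hat y_w(t)=\frac1{\hat q(t)}\int w(\lambda)\,\hat p_\lambda(t)\,\mu(d\lambda).$$

As in ZIN [1], an adversary chooses a split $\rho(Z)\in\{0,1\}$ after seeing the candidate. The penalty is the loss gap between a restricted predictor and an unrestricted one. With $\ell$ the cross-entropy loss, we minimize

$$
\mathcal L=\mathrm{KL}(P_{\Phi(X)}\,\|\,\hat q)+\sup_\rho\Big[\inf_w\mathbb E\,\ell\big(\hat y_w(\Phi(X)),\rho(Z)\big)-H(\rho(Z)\mid X)\Big]. \tag{3}
$$

Both terms are nonnegative. The true model makes them zero, by taking $w(\lambda)=P(\rho(Z)=1\mid\lambda(E)=\lambda)$. So does every alternative model. We call a candidate with $\mathcal L=0$ a *solution*.

### 5.2 Sufficient Conditions for Identifiability

**Condition 1 (Non-analytic Base Condition).** No $b_i$ is analytic on any open interval.

**Condition 2 (Direction Distinguishing Condition).** For every $s$ in a dense subset of $\mathbb R^n$ and every $v\ne0$, some $B$ satisfies $\langle v,\nabla y_B(s)\rangle\ne0$.

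Condition 1 holds for arbitrarily small smooth perturbations of a Gaussian. A classical lacunary series gives the example

$$b_i(s)\propto\exp\Big(-\frac{s^2}2+\varepsilon\sum_{k\ge1}e^{-2^{k/2}}\cos(2^ks)\Big),\qquad\varepsilon\ne0.$$

Condition 2 is the counterpart of the distinguishing condition in [1]. The split may depend on the direction it has to detect. Writing

$$r(s)=\dim\operatorname{span}\{\nabla y_B(s):B\},$$

the condition says that $r=n$ on a dense set. Under Assumption 2, one point with $r(s)=n$ suffices, since $\det(\nabla y_{B_1},\dots,\nabla y_{B_n})$ is analytic.

**Theorem 2 (Identifiability of Sources).** *Under Assumptions 1 and 2 and Condition 2, every solution recovers each source whose base density is nowhere analytic. If Condition 1 also holds, all sources are identifiable. In that case every global solution equals $S$ up to a permutation and invertible coordinatewise maps.*

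The proof is in Appendix B.3. The posteriors of $n$ splits form a coordinate system shared by the truth and the solution. Comparing the two in these coordinates shows that the base density of an entangled source solves an analytic differential equation.

### 5.3 Necessary Conditions for Identifiability

Theorem 1 shows that Condition 1 is necessary. The next result does the same for Condition 2.

**Proposition 1.** *Under Assumption 1, suppose that Condition 2 fails. Then there is an admissible encoder that fails to recover some source, although $(\Phi(X),Z)$ has the same law as $(S,Z)$. If $r\le n-2$ on a nonempty open set, the encoder can be chosen global.*

Both negative results construct alternative models, so they apply to every learning method. Together with Theorem 2, they give the characterization.

**Corollary 1.** *Under Assumptions 1 and 2, all sources are identifiable if and only if Conditions 1 and 2 hold. Given Condition 2, source $i$ is identifiable if and only if $b_i$ is nowhere analytic. This second equivalence also holds when only global encoders are allowed.*

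### 5.4 Choice of the Auxiliary Information

Differentiating (2) gives

$$\nabla y_B(s)=DT(s)^\top\operatorname{Cov}\big(\lambda(E),\mathbf 1\{Z\in B\}\mid S=s\big). \tag{4}$$

Condition 2 therefore asks for some correlation in each direction. It does not ask for accurate prediction of the environment.

**Proposition 2.** *Let Assumptions 1 and 2 hold. In (b) and (c), suppose also that no $T_i$ is constant and that the law of $\lambda(E)$ is not carried by an affine hyperplane.*

*(a) If $Z$ satisfies Condition 2, so does some partition of $Z$ into $n+1$ cells. No partition into fewer cells does.*

*(b) Condition 2 holds for $Z=\lambda(E)+\xi$, where $\xi$ is independent Gaussian noise of any variance.*

*(c) Let $E$ be a time index, uniform on $[0,1]$, and let $\lambda$ be continuous. For all sufficiently large $K$, Condition 2 holds when $Z$ records only which of $K$ equal segments contains $E$.*

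A fixed partition thus needs $n+1$ cells, while two suffice in (3) because the adversary moves second. Part (c) covers the equal-length segmentation used in time-contrastive learning, without stationarity inside segments.

## 6 Concluding Remarks

We have characterized when nonlinear ICA with analytic sufficient statistics survives an arbitrary hidden environment. The environment does not have to be recovered. It is enough that pooled cells retain an analytic structure which entangled encoders cannot reproduce.

Our results concern population distributions, and we give neither rates nor experiments. Since analytic and nowhere analytic densities approximate each other, rates would need a quantitative form of Condition 1. Theorem 1 also uses the full model class. Narrower classes, such as those of [6, 7], can identify Gaussian sources, so their restrictions act as a real inductive bias.

## Appendix A: More Theoretical Results

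We now drop Assumption 2 and allow dependent sources. Let $G$ be a graph on $\{1,\dots,n\}$, and let $\mathrm{nb}(i)$ consist of $i$ and its neighbours. A family is *$G$-structured* if $\log b$ is a sum of smooth functions of cliques of $G$, and each coordinate of $T$ is a smooth function of one clique. The empty graph gives the factorial case. A candidate now includes a graph $\hat G$ and uses a $\hat G$-structured family.

We perturb the base density at random. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Extend it to vectors by taking the product over coordinates. For any fixed $\kappa>0$, set

$$\varphi(s)=\kappa\sum_C\sum_{\ell\ge1}2^{-\ell^2}\sum_{j\in\mathbb Z^{|C|}}\xi_{C,\ell,j}\,\chi(2^\ell s_C-j).$$

Here $C$ ranges over the vertices and edges of $G$, and the coefficients are independent and uniform on $[-1,1]$. The function $\varphi$ is smooth, and its derivatives of each order have a deterministic bound proportional to $\kappa$.

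**Theorem 3.** *Fix a $G$-structured pair $(b,T)$. With probability one, the following holds simultaneously for all models (1) with base $be^\varphi$ and statistics $T$ that satisfy Assumption 1 and Condition 2.*

*The graph $\hat G$ of every solution contains a copy of $G$. If a global solution has as few edges as $G$, then after relabelling $\hat G=G$, and $t_i$ depends only on those $s_k$ with $\mathrm{nb}(i)\subseteq\mathrm{nb}(k)$. In particular, if $G$ is empty, such a solution recovers all sources.*

This is the conclusion of Zhang et al. [10], who obtain it under a deterministic variability condition on at least $2n+|G|+1$ observed domains, where $|G|$ counts edges. Theorem 3 obtains it generically when the domains are hidden and may form a continuum.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Step 1: the transformation.** Take $i=1$, and translate $s_1$ so that the interval contains $0$. Choose $c\in(0,1)$ such that $\log b_1$ and $T_1$ extend holomorphically to a neighbourhood of the disc $|z|\le2c$.

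Choose smooth functions $\alpha_1(t_1),\alpha_2(t_1),\alpha_3(t_1),\alpha_4(t_2)$ with values in $[-\frac12,\frac12]$ such that:

- $\alpha_1=t_1/c$ on $[-c/4,c/4]$;
- $\alpha_2\not\equiv0$ is supported in $[-c/4,c/4]$, and $\alpha_3=\alpha_2'$;
- $\alpha_4=\frac12\tanh t_2$.

For $0<\varepsilon\le c$, define

$$h^{-1}(t)=(t_1+\varepsilon\alpha_2\alpha_4,\ t_2,\dots,t_n).$$

This is a smooth diffeomorphism of $\mathbb R^n$. We have $J_{11}>0$ everywhere and $J_{12}\ne0$ somewhere, so source 1 is not recovered.

For a natural parameter $\lambda$, let $\lambda_1$ be its block for $T_1$, and put $N=1+\lfloor\|\lambda\|_1\rfloor$. On the closed unit polydisc in $\mathbb C^4$, define

$$\Psi_*(z)=(1+\varepsilon z_3z_4)\frac{b_1(cz_1+\varepsilon z_2z_4)}{b_1(cz_1)},\qquad
\Psi_\lambda(z)=\exp\Big\langle\frac{\lambda_1}N,\ T_1(cz_1+\varepsilon z_2z_4)-T_1(cz_1)\Big\rangle .$$

By change of variables, the density of $h(S)$ given $E$ is

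$$p_\lambda(t)\,\Psi_*(\alpha(t))\,\Psi_\lambda(\alpha(t))^N,\qquad\lambda=\lambda(E). \tag{5}$$

Outside the support of $\alpha_2$, both extra factors equal $1$, as required. Since $\|\lambda_1/N\|_1\le1$, the functions $\Psi_*$ and $\Psi_\lambda$ tend to $1$ as $\varepsilon\to0$, uniformly in $z$ and $\lambda$. Fix $\varepsilon$ so that all their real parts are positive.

**Step 2: each factor is a Laplace transform.** Let $\Psi$ be one of these functions. For $x=(x_j,x_j',x_j'')_{j\le4}\in\mathbb R^{12}$ at which all the denominators are positive, put

$$\mathcal P\Psi(x)=\int_{[0,2\pi]^4}\operatorname{Re}\Psi(e^{i\theta})\prod_{j=1}^4\frac{e^{x_j''}}{1-2x_j\cos\theta_j+x_j'}\ \frac{d\theta}{(2\pi)^4}.$$

Let $V(t)=(\alpha_j,\alpha_j^2,\log(1-\alpha_j^2))_{j\le4}$. The function $\Psi$ is holomorphic and is real at real points. The Poisson formula in each variable therefore gives

$$\mathcal P\Psi(V(t))=\Psi(\alpha(t)).$$

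Using $1/d=\int_0^\infty e^{-ud}\,du$, we get $\mathcal P\Psi(x)=\int e^{\langle\eta,x\rangle}\nu_\Psi(d\eta)$. Here $\nu_\Psi$ is the image of the finite positive measure

$$(2\pi)^{-4}\operatorname{Re}\Psi(e^{i\theta})\,e^{-\sum_ju_j}\,d\theta\,du$$

under $(\theta,u)\mapsto(2u_j\cos\theta_j,-u_j,1)_{j\le4}$.

At $x=V(t)$, every denominator is at least $1/4$. If $\|x-V(t)\|_\infty\le\delta\le1/24$, each changes by at most $3\delta$. Hence

$$\mathcal P\Psi(x)\le e^{4\delta}(1-12\delta)^{-4}\,\Psi(\alpha(t))\le e^{100\delta}\,\Psi(\alpha(t)). \tag{6}$$

**Step 3: the new environment.** Let $\nu_\lambda$ be the convolution of $\nu_{\Psi_*}$ with $N$ copies of $\nu_{\Psi_\lambda}$. Then (5) equals

$$\int b(t)\,e^{\langle\lambda,T(t)\rangle+\langle\eta,V(t)\rangle-A(\lambda)}\,\nu_\lambda(d\eta).$$

Each coordinate of $V$ depends on one coordinate of $t$. So $b$ and $\hat T=(T,V)$ define a smooth factorial family, with log-normalizer $\hat A$. Integrating over $t$ shows that $e^{\hat A(\lambda,\eta)-A(\lambda)}\nu_\lambda(d\eta)$ is a probability measure.

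Given $(E,Z)$, draw $\eta$ from this measure, and then draw $\hat S\sim\hat p_{(\lambda,\eta)}$. This is an instance of (1) with environment $(E,\eta)$, and $(\hat S,Z)$ has the law of $(h(S),Z)$.

**Step 4: Assumption 1.** Fix $t$ and put $s=h^{-1}(t)$. Note that $e^{\langle\lambda,T(t)\rangle}\Psi_\lambda(\alpha(t))^N=e^{\langle\lambda,T(s)\rangle}$. For $(\tau,x)$ within $\delta$ of $\hat T(t)$ in the maximum norm, (6) gives

$$
\begin{aligned}
\hat F(\tau,x)&=\mathbb E\big[e^{\langle\lambda,\tau\rangle-A(\lambda)}\,\mathcal P\Psi_*(x)\,\mathcal P\Psi_\lambda(x)^N\big]\\
&\le C\,\mathbb E\big[e^{\langle\lambda,T(s)\rangle-A(\lambda)+101\delta\|\lambda\|_1}\big]
\le C\sum_{\sigma\in\{\pm1\}^m}F(T(s)+101\delta\sigma),
\end{aligned}
$$

where $C=e^{200\delta}\Psi_*(\alpha(t))$. This is finite for small $\delta$. ∎

### B.2 Equations Satisfied by a Solution

The following lemma uses neither Assumption 2 nor the factorial form.

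**Lemma 1.** *Fix a solution and sets $B_1,\dots,B_n$. Put $Y=(F_{B_k}/F)_{k\le n}$. There are functions $\hat Y$ and $\hat F>0$, analytic near $\hat T(\mathbb R^n)$, such that for all $s\in U$ and $t=h(s)$,*

$$Y(T(s))=\hat Y(\hat T(t)),\qquad b(s)F(T(s))\,|\det J(t)|=\hat b(t)\hat F(\hat T(t)). \tag{7}$$

*Proof.* Let $\hat F_w(\tau)=\int w(\lambda)e^{\langle\lambda,\tau\rangle-\hat A(\lambda)}\mu(d\lambda)$ and $\hat F=\hat F_1$. These are analytic near $\hat T(\mathbb R^n)$. The first term of (3) vanishes, which gives the second identity almost everywhere.

Fix $B$ and take $\rho=\mathbf 1_B$. The encoder is almost surely injective. The excess loss of $\hat y_w$ is the expected Kullback–Leibler divergence between Bernoulli laws with means $y_B(S)$ and $\hat y_w(h(S))$. By Pinsker's inequality, there are $w_k$ with $\hat y_{w_k}(h(S))\to y_B(S)$ in $L^2$.

A subsequence converges weak-* in $L^\infty(\mu)$ to some $w$ with values in $[0,1]$. For each $t$, the function $\lambda\mapsto\hat p_\lambda(t)$ is $\mu$-integrable, so $\hat y_{w_k}(t)\to\hat y_w(t)$ along this subsequence. Thus $y_B(s)=(\hat F_w/\hat F)(\hat T(t))$ almost everywhere. Applying this to each $B_k$ defines $\hat Y$. Continuity extends both identities to all of $U$. ∎

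### B.3 Proof of Theorem 2

We need two lemmas. The first says that $d+1$ analytic functions of $d$ variables are dependent along some arc of any curve.

**Lemma 2.** *Let $\alpha:I\to\mathbb R^d$ be continuous on an open interval. Let $H_0,\dots,H_d$ be analytic on an open set containing $\alpha(I)$. Then there are an open subinterval, an index $k\le d$ and an analytic function $\Gamma$ such that, on the subinterval,*

$$H_k\circ\alpha=\Gamma(H_0\circ\alpha,\dots,H_{k-1}\circ\alpha).$$

*For $k=0$, this means that $H_0\circ\alpha$ is constant.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Take the domain to be connected, and let $k$ be least such that $dH_0\wedge\dots\wedge dH_k\equiv0$. Then $k\le d$. If $k=0$, then $H_0$ is constant. Otherwise some $k\times k$ minor $\Delta$ of the Jacobian of $(H_0,\dots,H_{k-1})$ is not identically zero.

Suppose that $\Delta(\alpha(u_1))\ne0$ for some $u_1$. Then $H_0,\dots,H_{k-1}$ extend to analytic coordinates on a box around $\alpha(u_1)$. The derivatives of $H_k$ along the remaining coordinates vanish, which gives $\Gamma$.

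Suppose instead that $\Delta\circ\alpha\equiv0$. Since $\Delta$ is analytic and nonzero, some partial derivative of $\Delta$ does not vanish identically along $\alpha$. Take one of least order, and write it as $\partial_j\tilde\Delta$, where $\tilde\Delta$ is a derivative of one lower order. Then $\tilde\Delta\circ\alpha\equiv0$, and $\nabla\tilde\Delta(\alpha(u_1))\ne0$ for some $u_1$.

Near $u_1$, the curve therefore lies in an analytic hypersurface. Write $\alpha=\iota\circ\tilde\alpha$, with $\iota$ an analytic parametrization of the hypersurface and $\tilde\alpha$ a continuous curve in $\mathbb R^{d-1}$. Apply the induction hypothesis to $H_0\circ\iota,\dots,H_{d-1}\circ\iota$. ∎

Call a function *split-analytic* at a point if, near that point, it equals $H(\beta_1(t_1),\dots,\beta_n(t_n))$, with $H$ analytic and each $\beta_a$ smooth and vector-valued. Such functions are closed under analytic operations, by concatenating the vectors $\beta_a$. They are closed under each $\partial/\partial t_a$, by appending $\beta_a'$ to $\beta_a$.

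The next lemma is a nonlinear relative of the classical Levi-Civita equation $\psi(u+v)=\sum_k\alpha_k(u)\beta_k(v)$, whose smooth solutions are exponential polynomials.

**Lemma 3.** *Let $\psi$ be smooth. Suppose that $x(u,v)$ and $\psi(x(u,v))$ are split-analytic at the origin, and that $\partial_ux\,\partial_vx\ne0$ there. Then $\psi$ is analytic on some open interval.*

*Proof.* Represent both functions using the same $\alpha(u)\in\mathbb R^d$. Let $\mathcal S_\alpha$ be the set of germs $H(\alpha(u),\beta(v))$, with this fixed $\alpha$, any smooth $\beta$ and any analytic $H$.

Differentiation in $v$ does not enlarge $\alpha$. Hence $\mathcal S_\alpha$ is closed under the operator $\mathcal D=(\partial_vx)^{-1}\partial_v$. Since $\mathcal D^k[\psi(x)]=\psi^{(k)}(x)$, every $\psi^{(k)}(x)$ belongs to $\mathcal S_\alpha$.

Now set $v=0$. We obtain analytic $H_0,\dots,H_d$ such that, on a common interval around $0$ where $\partial_ux\ne0$,

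$$H_0(\alpha(u))=x(u,0),\qquad H_k(\alpha(u))=\psi^{(k-1)}(x(u,0))\quad(1\le k\le d).$$

Apply Lemma 2. The case $k=0$ is excluded because $\partial_ux\ne0$. If $k=1$, then $\psi=\Gamma$ on an interval. If $k\ge2$, then on an interval

$$\psi^{(k-1)}(x)=\Gamma\big(x,\psi(x),\dots,\psi^{(k-2)}(x)\big).$$

Solutions of an analytic ordinary differential equation in this explicit form are analytic, by Cauchy's existence theorem and uniqueness. ∎

*Proof of Theorem 2.* Suppose that a solution does not recover source $i$. As $J$ is invertible, there are $a\ne c$ with $J_{ia}J_{ic}\ne0$ on a nonempty open set. By Condition 2, choose $t^0=h(s^0)$ in that set and $B_1,\dots,B_n$ such that $D(Y\circ T)(s^0)$ is invertible. We work near $t^0$.

**Step 1: the sources are split-analytic.** By Assumption 2, the map $Y\circ T$ is analytic, and so is its local inverse. The first identity in (7) gives

$$s(t)=(Y\circ T)^{-1}\big(\hat Y(\hat T(t))\big).$$

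Thus each $s_j$ is split-analytic, as are the entries of $J$ and $J^{-1}$. It follows that split-analytic functions are also closed under

$$\frac{\partial}{\partial s_i}=\sum_k(J^{-1})_{ki}\frac{\partial}{\partial t_k}.$$

**Step 2: the score of source $i$ is split-analytic.** The second identity in (7) reads

$$\sum_j\log b_j(s_j)=\sum_k\log\hat b_k(t_k)+\log\hat F(\hat T(t))-\log F(T(s))-\log|\det J|.$$

Every term on the right is split-analytic. Applying $\partial/\partial s_i$ shows that $\psi(s_i(t))$ is split-analytic, where $\psi=(\log b_i)'$.

**Step 3: the base density is analytic somewhere.** Freeze all coordinates except $t_a$ and $t_c$, and apply Lemma 3 with $x=s_i$. Then $\psi$, and hence $b_i$, is analytic on an open interval.

Every source with a nowhere analytic base is therefore recovered. If all sources are recovered, invertibility of $J$ makes the assignment of coordinates a permutation. ∎

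### B.4 Proof of Proposition 1

We localize the quantile and rotation constructions of [2]. Since Condition 2 fails, $r\le n-1$ on a nonempty open set $O$. Let $r_0$ be the maximum of $r$ on $O$, attained at $s^0$ by sets $B_1,\dots,B_{r_0}$.

Complete the functions $\zeta_k=y_{B_k}-y_{B_k}(s^0)$ to a smooth chart $\zeta$ that maps a neighbourhood of $s^0$ in $O$ onto a box, with $\zeta(s^0)=0$. By maximality of $r_0$, every $y_B$ depends only on $\zeta_1,\dots,\zeta_{r_0}$ in this box.

Let $f>0$ be the density of $S$ in this chart. Replace $\zeta_n$ by $\int_0^{\zeta_n}f(\zeta_1,\dots,\zeta_{n-1},u)\,du$. In the new chart, the law of $S$ is Lebesgue measure. Choose a cube $Q=[-\delta,\delta)^n$ whose closure lies in the chart.

Take any volume-preserving bijection of $Q$ that fixes the first $r_0$ coordinates, and extend it by the identity to a map $h$. It preserves each measure $y_B\,dP_S$. So $(h(S),Z)$ has the law of $(S,Z)$.

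For the first claim, use $\zeta_n\mapsto\zeta_n+\zeta_1\pmod{2\delta}$. The encoder $h\circ g^{-1}$ is admissible, and $h$ fixes $s^0$. The matrix $J$ there is similar to a nontrivial shear, so it is not diagonalizable over $\mathbb C$. An invertible matrix with one nonzero entry per row has a diagonal power, and so is diagonalizable. Hence some source is not recovered.

For the second claim, choose $O$ with $r_0\le n-2$. Rotate $(\zeta_{n-1},\zeta_n)$ by an angle that is a smooth function of $\|\zeta\|_2^2$, equal to $1$ at the origin and $0$ for $\|\zeta\|_2\ge\delta/2$. This gives a diffeomorphism $h\ne\mathrm{id}$ of $\mathbb R^n$ that is the identity outside a bounded set. For $n\ge2$, no such map is a permutation composed with coordinatewise maps. ∎

### B.5 Proof of Proposition 2

(a) Choose $B_1,\dots,B_n$ with independent gradients at some $s$. The map $B\mapsto\nabla y_B(s)$ is additive, so the gradients of the atoms generated by these sets span $\mathbb R^n$. Take $n$ atoms with independent gradients as cells, and merge the rest into one more cell. One point suffices under Assumption 2. Conversely, the posteriors of $K$ cells sum to $1$, so their gradients span at most $K-1$ dimensions.

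(b) Choose $s$ with $T_i'(s_i)\ne0$ for all $i$. For $v\ne0$, put $a=DT(s)v\ne0$. Suppose that $\langle v,\nabla y_B(s)\rangle=0$ for all $B$. By (4), the finite signed measure

$$\big(\langle\lambda,a\rangle-\mathbb E[\langle\lambda,a\rangle\mid S=s]\big)\,P(d\lambda\mid S=s)$$

has zero convolution with a Gaussian. Taking Fourier transforms shows that it is zero. The posterior and prior of $\lambda$ have the same null sets, so $\langle\lambda,a\rangle$ is almost surely constant. This is a contradiction.

(c) With the same $s$, formula (4) shows that $Z=E$ has $r(s)=n$. Choose $B_1,\dots,B_n\subseteq[0,1]$ with independent gradients. The vector measure $B\mapsto\nabla y_B(s)$ is absolutely continuous with respect to Lebesgue measure. As $K\to\infty$, each $B_k$ is approximated in measure by unions of segments. Their gradients are therefore independent for all large $K$. ∎

### B.6 Proof of Theorem 3

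We first show that, almost surely, every solution satisfies

$$J_{ia}J_{jc}=0\quad\text{whenever }j\in\mathrm{nb}(i)\text{ and }a\ne c\text{ are nonadjacent in }\hat G. \tag{8}$$

The argument compares metric entropies, in the manner of the classical work on superpositions [15]. A violation of (8) would let us describe $N^2$ independent values of $\varphi$ using about $N$ numbers.

**Step 1: a separated grid.** Suppose that (8) fails for the pair $a,c$. If $J_{ia}J_{ic}\not\equiv0$ for some $i$, put $C=\{i\}$ and work where this product is nonzero. Otherwise there are an edge $C=\{i,j\}$ and an open set on which $J_{ia}J_{jc}\ne0$ and $J_{ic}=J_{ja}=0$.

By Condition 2, choose $t^0$ in the relevant open set and $B_1,\dots,B_n$ with $D(Y\circ T)$ invertible at $s(t^0)$. For $1\le k,l\le N$, put

$$s^{kl}=s\big(t^0+kN^{-2}e_a+lN^{-4}e_c\big).$$

For large $N$, the projections $s_C^{kl}$ are at least $N^{-5}$ apart in the maximum norm. For an edge, this holds because $s_i$ varies only with $k$ and $s_j$ only with $l$, each with nonzero derivative. For a vertex, let $|J_{ia}|$ and $|J_{ic}|$ lie in $[1/L,L]$ locally. The gap is at least $N^{-4}/L$ for equal $k$, and at least $N^{-2}/L-LN^{-3}$ otherwise.

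**Step 2: equations on the grid.** Apply Lemma 1 with base $be^\varphi$. Differentiating the first identity in (7) gives $D(Y\circ T)\,J=D(\hat Y\circ\hat T)$. Define

$$W(\tau,M)=\log F(\tau)-\log|\det(DY(\tau)M)|,$$

and define $\hat W$ likewise. Both are analytic near the relevant points. Eliminating $\det J$ from the second identity gives

$$\varphi(s)+\log b(s)+W(T(s),DT(s))=\log\hat b(t)+\hat W(\hat T(t),D\hat T(t)).$$

No clique of $\hat G$ contains both $a$ and $c$. On the grid, each clique function of the solution, together with its gradient, therefore depends on at most one of $k$ and $l$. Collect these values into vectors $\alpha_k$ and $\beta_l$. There are analytic $\Psi_1,\Psi_2$, independent of $N$, such that

$$Y(T(s^{kl}))=\Psi_1(\alpha_k,\beta_l), \tag{9}$$

$$\varphi(s^{kl})=z^{kl}:=\Psi_2(\alpha_k,\beta_l)-\log b(s^{kl})-W(T(s^{kl}),DT(s^{kl})). \tag{10}$$

**Step 3: countably many deterministic classes.** A *type* specifies $C$, an integer $L$, the dimensions of $\alpha_k$ and $\beta_l$, and rational closed cubes $Q,Q_1,Q_2,Q_3$ with $T(Q)\subseteq Q_1$ and $(T,DT)(Q)\subseteq Q_2$.

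For a type, let $\mathcal A_N$ be the set of all arrays $(s^{kl},z^{kl})$, with $z^{kl}$ defined by the right side of (10), that arise from any data with these properties:

- $Y$, $W$ and $(\Psi_1,\Psi_2)$ are analytic on $Q_1$, $Q_2$ and $Q_3$, respectively. Each extends holomorphically, with bound $L$, to the concentric polydisc of twice the radius.
- $\|s-s'\|\le L\|Y(T(s))-Y(T(s'))\|$ for $s,s'\in Q$.
- $s^{kl}\in Q$ and $(\alpha_k,\beta_l)\in Q_3$ satisfy (9), and the points $s_C^{kl}$ are $N^{-5}$-separated.

These sets do not depend on $\varphi$, and there are countably many types. The grid of Step 1 shrinks to a point as $N$ grows. So if (8) fails for any model and solution, then for some type and all large $N$, the function $\varphi$ interpolates an array in $\mathcal A_N$.

**Step 4: covering.** Fix a type. Constants below may depend on it and on $b,T,\kappa$, but not on $N$ or $\varepsilon$.

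By Cauchy's estimates, the analytic functions are uniformly Lipschitz on their cubes, and their Taylor series converge there at a uniform geometric rate. Truncate at degree $O(\log(1/\varepsilon))$ and round the coefficients. This splits the functions into $\exp(O(\log^p(1/\varepsilon)))$ classes of uniform diameter at most $\varepsilon$, for a fixed $p$. Rounding the $2N$ vectors $\alpha_k,\beta_l$ as well gives at most

$$\exp\big(O(N\log(1/\varepsilon)+\log^p(1/\varepsilon))\big) \tag{11}$$

classes of data.

Within a class, (9) and the inverse Lipschitz bound determine each $s^{kl}$ up to $O(\varepsilon)$. They therefore determine each $z^{kl}$ up to $O(\varepsilon)$. Choose one representative array from each nonempty class. The Lipschitz constant of $\varphi$ has a deterministic bound. If $\varphi$ interpolates an array in $\mathcal A_N$, some representative thus satisfies

$$|\varphi(s^{kl})-z^{kl}|=O(\varepsilon)\quad\text{for all }k,l. \tag{12}$$

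**Step 5: probability.** Let $\ell$ be least with $2^\ell\ge2N^5$. Put $\sigma=2^{-\ell^2}$ and $\varepsilon=\sigma^2$.

Fix a representative, and choose a lattice point $j_{kl}$ nearest to $2^\ell s_C^{kl}$. The bump indexed by $(C,\ell,j_{kl})$ equals $1$ at $s^{kl}$ and $0$ at every other point of the array. Condition on all coefficients except these $N^2$. The values $\varphi(s^{kl})$ are then independent and uniform on intervals of length $2\kappa\sigma$. So (12) has probability at most

$$\big(O(\varepsilon/\sigma)\big)^{N^2}=\exp\big(-\Omega(N^2\log^2N)\big).$$

By (11), there are only $\exp(O(N\log^2N+\log^{2p}N))$ representatives. The probability that any of them satisfies (12) tends to zero. The event that this happens for all large $N$ is therefore null. A countable union over types proves (8).

**Step 6: the graph and the sources.** This step parallels [10]. At any point, invertibility of $J$ gives a permutation $\pi$ with $J_{i\pi(i)}\ne0$ for all $i$. By (8), $\pi$ maps edges of $G$ to edges of $\hat G$. If the edge counts agree, $\pi$ is an isomorphism. In that case, applying (8) to $J_{i\pi(k)}J_{j\pi(j)}$ shows that

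$$J_{i\pi(k)}\ne0\implies\mathrm{nb}(i)\subseteq\mathrm{nb}(k).$$

The matrices $M$ with $M_{ik}=0$ unless $\mathrm{nb}(i)\subseteq\mathrm{nb}(k)$ form an algebra containing the identity. Its invertible elements form a closed subgroup $\mathcal M$ of $\mathrm{GL}_n$. We have shown that $J$ lies in a finite union of cosets of $\mathcal M$, indexed by graph isomorphisms. Distinct cosets are closed and disjoint.

For a global encoder, the domain is connected, so $J$ stays in one coset. After relabelling, $\hat G=G$ and $J^{-1}\in\mathcal M$ everywhere. Hence $\partial t_i/\partial s_k\equiv0$ unless $\mathrm{nb}(i)\subseteq\mathrm{nb}(k)$. ∎
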